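# Hessian Reuse under Relative Gradient Errors: The Sharp Dimension-Free Exponent for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unconstrained minimization of a non-convex function with Lipschitz Hessian. Function values are exact, every gradient carries an adversarial relative error of at most a fixed $\alpha\in(0,1)$, and one Hessian costs as much as $m$ gradients. Lazy cubic regularization reaches an $\varepsilon$-approximate critical point at a cost of order $m^{1/2}\varepsilon^{-3/2}$, and accelerated lazy methods with exact gradients lower the exponent of $m$ to $1/3$. We show that under relative errors the right exponent is $\pi/(3\pi-2\arcsin\alpha)$. A deterministic method that knows $\alpha$ and the Lipschitz constant attains it, up to a polylogarithmic factor in $m$ and start-up terms. The method combines adaptive Hessian reuse with momentum of fractional order. For large $m$, small $\varepsilon$ and sufficiently high dimension, no deterministic method has a better exponent. If the gradient is also Lipschitz and no Hessians are available, the same results give the deterministic dimension-free complexity $\varepsilon^{-3/2-\pi/(4\pi-4\arcsin\alpha)}$, up to logarithms.

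**keywords:** Lazy Hessians; Relative gradient errors; Fractional momentum; Evaluation complexity; Non-convex optimization

**AMS subject classifications:** 49M15, 65K05, 68Q25, 90C26.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is twice continuously differentiable and possibly non-convex. A method starts at $x_0$ and can evaluate $f$ exactly, but it sees the gradient only through a map $g:\mathbb R^n\to\mathbb R^n$. We assume that:

**(A1)** $\|\nabla^2 f(x)-\nabla^2 f(y)\|\le L\|x-y\|$ for all $x,y$;

**(A2)** $f(x_0)-\inf f\le\Delta$;

**(A3)** $\|g(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$ for all $x$, where $\alpha\in(0,1)$ is fixed.

Second-order information comes from a separate, more expensive oracle. An evaluation of $f$ or $g$ has cost $1$, and a Hessian has cost $m\ge1$.

The cubic regularization method [17] finds a point with $\|\nabla f(x)\|\le\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ iterations, with one Hessian in each. Its lazy variants [8, 9] keep a Hessian for about $m$ iterations and have leading cost $m^{1/2}\varepsilon^{-3/2}$. Filho and Gonçalves [10] obtain the same order with a method that can vary the reuse length and accepts inexact gradients. They allow a gradient error proportional to the squared length of the previous step. Squared step lengths also control the gradient itself [10, Proposition 9], so their condition suggests the relative model (A3). The difference is that (A3) does not let the method request more accuracy.

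With exact gradients, momentum improves $m^{1/2}$ to $m^{1/3}$ [1, 6]. Momentum is sensitive to errors, however. This raises the question studied here: *what is the price of reusing a Hessian when the gradients have only a fixed relative accuracy?*

The answer is neither of the two known powers. Put

$$\theta:=\arcsin\alpha,\qquad \gamma:=2-\frac{2\theta}{\pi}\in(1,2),\qquad K:=\Delta L^{1/2}\varepsilon^{-3/2}. \tag{2}$$

We give a deterministic method whose leading cost is $m^{1/(1+\gamma)}K$, up to a factor $\log^9(em)$. We also prove that every deterministic method has worst-case cost $\Omega(m^{1/(1+\gamma)}K)$ when $m$ is large, $K\ge m$ and the dimension is sufficiently high.

If $\nabla f$ is Lipschitz and Hessians are unavailable, the corresponding bounds as $\varepsilon\to0$ are of order $\varepsilon^{-3/2-1/(2\gamma)}$, up to logarithms. Some values of the two exponents are listed below.

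| relative error $\alpha$ | $\to0$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $\to1$ |
|---|---|---|---|---|---|
| exponent of $m$, with Hessians | $1/3$ | $3/8$ | $2/5$ | $3/7$ | $1/2$ |
| exponent of $1/\varepsilon$, without Hessians | $7/4$ | $9/5$ | $11/6$ | $15/8$ | $2$ |

Thus any fixed relative error rules out the rates of exact accelerated methods. Yet every error level below $100\%$ still permits a polynomial improvement over lazy cubic regularization and over gradient descent.

**Previous related works.** For exact oracles, the $m^{1/3}$ bound is due to Adil et al. [1] and, without logarithms, to Chen et al. [6]. Matching lower bounds appear in [18]. Without Hessians, the rate $\varepsilon^{-7/4}$ [3, 14] is optimal for deterministic [20] and randomized [19] methods.

Relative gradient errors are classical in trust-region analysis [5]. For convex problems they are studied by frequency-domain methods in [11], and acceleration is retained in [13] when $\alpha$ shrinks with the condition number. Whether relative errors obstruct acceleration is raised in [12]. We know of no earlier result that determines a complexity exponent as a function of a fixed $\alpha$.

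Several of our tools have earlier origins. A fractional integrator with constant phase margin is Bode's ideal loop [2], and we discretize it by convolution quadrature [15]. The alternative between convergence and a certificate of descent follows the approach of [3]. Refreshing the Hessian according to the distance travelled is taken from [1]. The lower bound uses the gated chains and resisting rotations of [4], with blocks of variables as in [20]. Its inexact oracle is built from the shifted Grünwald formula of [16].

**Organization of the paper.** Section 2 collects estimates for two convolution operators. Section 3 states the method and its complexity, with proofs in Subsection 3.1. Section 4 establishes the lower bound, and Section 5 concludes.

## 2 Preliminary

**Definition 1.** *A point $\bar x$ is an $\varepsilon$-approximate critical point of (1) if $\|\nabla f(\bar x)\|\le\varepsilon$.*

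By [17, Lemma 1], (A1) implies

$$\begin{aligned}\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|&\le \tfrac L2\|y\|^2,\\ \big|f(x+y)-f(x)-\langle\nabla f(x),y\rangle-\tfrac12\langle\nabla^2f(x)y,y\rangle\big|&\le\tfrac L6\|y\|^3.\end{aligned} \tag{3}$$

The method has a parameter $\kappa\ge1$, which measures how stale a Hessian may become. We define

$$\ell:=\log(e\kappa),\quad \nu:=\gamma-\frac{\gamma-1}{2\ell},\quad a:=\frac{a_0}{\ell},\quad \beta:=\frac{\kappa}{a^2},\quad \tau:=\beta^{1/\nu},\quad T:=\Big\lceil\frac{\tau}{a^2}\Big\rceil, \tag{4}$$

where $a_0\in(0,1/64]$ is a sufficiently small constant depending only on $\alpha$. Throughout, $C$ and $c$ denote positive constants that depend only on $\alpha$, and not on the choice of $a_0$.

Let $s:=\sin(\nu\pi/2)$ and $\bar s:=\sqrt{1-s^2}$. Since $\sin(\gamma\pi/2)=\alpha$, concavity of the sine gives

$$s-\alpha\ge\frac{1-\alpha}{2\ell}. \tag{5}$$

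For a finite sequence $d=(d_0,d_1,\dots)$ of scalars or vectors, put $\|d\|^2:=\sum_t\|d_t\|^2$. A power series $F(z)=\sum_jF_jz^j$ acts on $d$ by $(Fd)_t:=\sum_{j\le t}F_jd_{t-j}$. Products of series correspond to compositions, and Parseval's identity gives $\|Fd\|\le\sup_{|z|<1}|F(z)|\,\|d\|$. We use the series

$$D(z):=1+\beta(1-z)^\nu,\qquad \Pi(z):=1-\frac{(1-z)^2}{1-(1-a)z}.$$

The first is a regularized fractional difference, and the second is a predictor. We write $\mathbf 1$ for the sequence of ones and set $\varphi:=D^{-1}\mathbf 1$.

**Lemma 1.** *For sequences of length at most $T$, the following hold.*

*(a) $\|d\|\le C\|Dd\|$ and $\max_t\|d_t\|\le C\tau^{-1/2}\|Dd\|$.*

*(b) $\Pi(0)=0$, the absolute values of the coefficients of $\Pi$ sum to at most $1+2a$, and $\kappa\|d-\Pi d\|\le Ca\|Dd\|$.*

*(c) $\|\mathbf 1-\varphi\|+\|\mathbf 1-\Pi\varphi\|\le Ca\sqrt T$.*

*Proof.* If $|\arg\zeta|\le\nu\pi/2$ and $\lambda\ge0$, then
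$$|\zeta+\lambda|^2\ge|\zeta|^2+\lambda^2-2\bar s\lambda|\zeta|\ge s^2\max\{|\zeta|,\lambda\}^2.$$
Hence, on the unit disc,

$$|D(z)+\lambda|\ge s\max\{1+\lambda,\ \beta|1-z|^\nu\}\qquad(\lambda\ge0). \tag{6}$$

Let $\varpi(z):=\min\{\tau,|1-z|^{-1}\}$, whose mean square on the unit circle is at most $C\tau$. By (6), $|1/D|\le1/s$ and $|1/D|\le\varpi/(s\tau)$. The coefficients of $1/D$ therefore have Euclidean norm at most $C\tau^{-1/2}$. Part (a) follows, using Cauchy–Schwarz for the second estimate.

The series $F(z):=(1-z)/(1-(1-a)z)$ has coefficients with absolute sum $2$, and $\Pi=z+azF$. Moreover, (6) gives
$$\kappa\frac{|1-\Pi|}{|D|}\le\frac{\kappa|1-z|^{2-\nu}}{as\beta}\le\frac{2a}{s}.$$
This proves (b).

The generating function of $\mathbf 1-\varphi$ is $\beta(1-z)^{\nu-1}/D(z)$. Its modulus is at most $\varpi/s$, so $\|\mathbf 1-\varphi\|\le C\sqrt\tau$. The generating function of $\mathbf 1-\Pi\mathbf 1$ is $F$, so $\|\mathbf 1-\Pi\varphi\|\le2+3\|\mathbf 1-\varphi\|$. Part (c) follows from $1\le\sqrt\tau\le a\sqrt T$. □

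The next lemma will reduce the search for descent to a short list of directions. It is related to the matrix Markov–Lukács theorem [7], but we prove it directly.

**Lemma 2.** *For every length $T'$ there is a real $T'\times T'$ matrix $M$ such that*
$$M+M^\top\succeq0,\qquad \|(M-D)v\|\le\bar s\|Dv\|\quad\text{for all }v\in\mathbb R^{T'}.$$

*Proof.* By (6), $\|(D+\lambda)v\|\ge s\lambda\|v\|$ for every $\lambda>0$. Squaring and optimizing over $\lambda$ gives

$$\langle v,Dv\rangle\ge-\bar s\|v\|\|Dv\|. \tag{7}$$

We look for $M=(I+Z)D$ with $\|Z\|\le\bar s$. The symmetric parts of these matrices form a compact convex set. If this set misses the positive semidefinite cone, separation gives $X\succeq0$ with $\operatorname{tr}((I+Z)DX)<0$ for all such $Z$. After a small perturbation we may assume $X\succ0$.

Take a polar decomposition $DX=OS$, with $O$ orthogonal and $S\succ0$. Simultaneous diagonalization by congruence gives a basis $\{v_i\}$ and numbers $\zeta_i>0$ with $X=\sum_iv_iv_i^\top$ and $S=\sum_i\zeta_iv_iv_i^\top$. Then $Dv_i=\zeta_iOv_i$. For $Z=\bar sO^\top$, inequality (7) yields
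$$\operatorname{tr}((I+Z)DX)=\sum_i\big(\langle v_i,Dv_i\rangle+\bar s\|v_i\|\|Dv_i\|\big)\ge0,$$
a contradiction. □

Applied coordinatewise, the estimate in Lemma 2 also holds for sequences of vectors.

## 3 Fractional momentum method with adaptive Hessian reuse

The method maintains a radius $r$, an *anchor* $x$ whose function value only decreases, and a nearby *witness* $w$ whose gradient is of order $r^2$. Each iteration either improves the witness or moves the anchor. We first state the inner procedure, in coordinates where the anchor is $0$ and the radius is $1$.

**Procedure 1.** Input: oracles $f,g$, a point $w$ and a symmetric matrix $B$.

**Step 1.** If $\lambda_{\min}(B)<-2\kappa$, take a corresponding unit eigenvector $p$. Return as a *descent point* whichever of $\pm p$ has the smaller value of $f$.

**Step 2.** For $t=0,\dots,T-1$:

**Step 2.1.** Set $y_t:=w+(\Pi d)_t$ and $g_t:=g(y_t)$. If $\|y_t\|\le1/2$ and $\|g_t\|\le(1-\alpha)/4$, return $y_t$ as a *witness*.

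**Step 2.2.** Compute $d_t$ from

$$(Dd)_t+w+g_t+B(w+d_t-y_t)=0. \tag{8}$$

If $\|d_t\|>a^{-2}$, leave the loop.

**Step 3.** Let $T'$ be the number of vectors $d_t$ computed, and set $v_t:=d_t+\varphi_tw$. Take $M$ from Lemma 2 and write $(M+M^\top)/2=\sum_{i=1}^{T'}\xi_i\xi_i^\top$. Put $p_i:=\sum_t\xi_{it}v_t$ and $\pi_i:=\langle\xi_i,\varphi\rangle$. Form the pairs

$$(p,\varrho)=\Big(p_i,\sqrt{\|p_i\|^2+\pi_i^2}\Big)\quad\text{and}\quad(p,\varrho)=\Big(v_t,\frac{1+\|v_t\|+|\varphi_t|}{a}\Big) \tag{9}$$

for all $i$ and $t$. Among the points $\pm p/\varrho$ with $\varrho>0$, return one with the least value of $f$ as a *descent point*.

**Algorithm 1.** Fractional momentum method with adaptive reuse of Hessian approximations

**Step 0.** Given $x_0,L,\alpha,\varepsilon$ and $\kappa$, set $x:=w:=x_0$. Define $r\ge0$ by $a^{-5}Lr^2=\|g(x_0)\|/(1-\alpha)$.

**Step 1.** Set $\mu:=a^{-5}Lr$. If $\mu r\le\varepsilon$, stop and return $w$.

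**Step 2.** At the first iteration, and whenever $L\|x-\hat x\|>\kappa\mu/2$, set $\hat x:=x$ and compute a symmetric matrix $B$ with

$$\|B-\nabla^2f(\hat x)\|\le\kappa\sqrt{L\varepsilon}. \tag{10}$$

**Step 3.** Call Procedure 1 with the oracles $f(x+r\,\cdot)/(\mu r^2)$ and $g(x+r\,\cdot)/(\mu r)$, the point $(w-x)/r$ and the matrix $B/\mu$.

**Step 4.** If it returns a witness $y$, set $w:=x+ry$ and then $r:=r/2$. If it returns a descent point $p$, set $x:=x+rp$ and then $r:=2r$. Go to Step 1.

**Remark 1.** *(i) Since $\Pi(0)=0$, the point $y_t$ depends only on $d_0,\dots,d_{t-1}$. Equation (8) is a regularized Newton system whose matrix $B+(1+\beta)I\succ0$ stays fixed throughout the call.*

*(ii) Recursion (8) discretizes a gradient flow of order $\nu$ in time. Order $1$ corresponds to gradient descent and order $2$ to undamped momentum. The analysis needs $\sin(\nu\pi/2)>\alpha$, and this is how $\gamma$ arises.*

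*(iii) The matrix $M$ solves a semidefinite feasibility problem that does not involve $f$. We count oracle calls only.*

**Theorem 3.** *Suppose that (A1)–(A3) hold, and let $\kappa\ge1$ and $\varepsilon>0$. Algorithm 1 returns an $\varepsilon$-approximate critical point. It uses at most $1+K/\kappa$ Hessian approximations satisfying (10), and at most*

$$C\,\kappa^{1/\gamma}\log^9(e\kappa)\,(K+K_0),\qquad K_0:=\log\Big(2+\frac{\|\nabla f(x_0)\|}{\varepsilon}\Big), \tag{11}$$

*evaluations of $f$ and $g$.*

**Corollary 4.** *Suppose that (A1)–(A3) hold and that a Hessian costs $m\ge1$. With $\kappa=m^{\gamma/(1+\gamma)}$, the total cost of Algorithm 1 is at most*
$$m+C\,m^{\frac{\pi}{3\pi-2\arcsin\alpha}}\log^9(em)\,(K+K_0).$$

**Corollary 5.** *Suppose that (A1)–(A3) hold, that $\nabla f$ is $L_1$-Lipschitz, and that $\varepsilon\le L_1^2/L$. With $B=0$ and $\kappa=L_1/\sqrt{L\varepsilon}$, Algorithm 1 uses no Hessians, and its number of evaluations is at most*
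$$C\Big(\frac{L_1}{\sqrt{L\varepsilon}}\Big)^{\frac{\pi}{2\pi-2\arcsin\alpha}}\log^9(e\kappa)\,(K+K_0).$$

### 3.1 Proofs of Theorem 3 and Corollaries 4 and 5

The main step is the following property of the inner procedure. It requires neither convexity nor a bound on the size of the Hessian.

**Proposition 6.** *Suppose that the input of Procedure 1 satisfies (A1) with constant $a^5$, (A3), and*
$$\|w\|\le1,\qquad\|\nabla f(w)\|\le1,\qquad\|B-\nabla^2f(0)\|\le\kappa.$$
*If $a_0$ is small enough, the procedure makes at most $5T$ evaluations and returns either*

- *a witness $y$ with $\|y\|\le1/2$ and $\|\nabla f(y)\|\le1/4$, or*
- *a descent point $p$ with $\|p\|\le1$ and $f(p)\le f(0)-a^2/4$.*

*Proof.* The evaluation count is immediate, and the claim about a witness follows from (A3). Write $H:=\nabla^2f(0)$ and $b:=\nabla f(0)$. If the procedure ends in Step 1, then $\langle Hp,p\rangle\le-1$, and (3) gives the required decrease.

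Suppose now that Step 3 is reached and that every tested point has value greater than $f(0)-a^2/4$. We derive a contradiction. The tested points lie in the unit ball, so (3) shows that every pair in (9) satisfies

$$\langle Hp,p\rangle-2\varrho|\langle b,p\rangle|\ge-a^2\varrho^2. \tag{12}$$

Define sequences of length $T'$ by
$$u:=Dv=Dd+\mathbf 1w,\qquad G_t:=Hv_t+\varphi_tb,$$
and let $S:=\|G\|+\|u\|+\sqrt T$. By Lemma 1(a), each of $\|v\|$, $\|\varphi\|$ and $\|Dd\|$ is at most $CS$. We estimate $\|u+G\|$ from both sides.

*Upper estimate.* Put $b_w:=b+Hw$ and $\hat G_t:=b+Hy_t$. By (3), $\|b_w\|\le2$. The definitions give
$$y=\Pi v+(\mathbf 1-\Pi\varphi)w,\qquad \hat G=\Pi G+(\mathbf 1-\Pi\varphi)b_w.$$
Hence, by Lemma 1,

$$\|y\|\le C\|u\|+Ca\sqrt T,\qquad\|\hat G\|\le(1+2a)\|G\|+Ca\sqrt T. \tag{13}$$

All vectors $d_j$ that enter $y_t$ have norm at most $a^{-2}$, so $\|y_t\|\le4a^{-2}$. It follows from (3) and (A3) that

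$$\|g_t-\hat G_t\|\le\alpha\|\hat G_t\|+16a. \tag{14}$$

Equation (8) can be rewritten as
$$u_t+G_t=(\hat G_t-g_t)+(H-B)(d-\Pi d)_t-(1-\varphi_t)b_w.$$
Combining this identity with (13), (14) and Lemma 1(b),(c), we obtain

$$\|u+G\|\le\alpha\|G\|+CaS. \tag{15}$$

*Lower estimate.* Let $\sigma_t:=\langle b,v_t\rangle$. Apply (12) to a pair $(v_t,\varrho)$ of the second kind in (9). Since $\langle Hv_t,v_t\rangle=\langle G_t,v_t\rangle-\varphi_t\sigma_t$ and $|\varphi_t|\le\varrho$, we get $\varrho|\sigma_t|\le\|G_t\|\|v_t\|+a^2\varrho^2$. Therefore

$$|\sigma_t|\le a\big(\|G_t\|+1+\|v_t\|+|\varphi_t|\big),\qquad\text{and so}\qquad\|\sigma\|\le CaS. \tag{16}$$

The symmetry of $H$ and the identity $M=2\sum_i\xi_i\xi_i^\top-M^\top$ give
$$\langle G,Mv\rangle=\sum_i\big(\langle Hp_i,p_i\rangle+2\pi_i\langle b,p_i\rangle\big)-\langle M\varphi,\sigma\rangle.$$
By (12), applied to the pairs of the first kind, the sum is at least
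$$-a^2\sum_i(\|p_i\|^2+\pi_i^2)=-a^2\big(\langle v,Mv\rangle+\langle\varphi,M\varphi\rangle\big).$$
Lemma 2 gives $\|Mv\|\le2\|u\|$ and $\|M\varphi\|\le2\sqrt T$. Together with (16), this shows that $\langle G,Mv\rangle\ge-CaS^2$. Since $\|u-Mv\|\le\bar s\|u\|$, we conclude that

$$\langle G,u\rangle\ge-\bar s\|G\|\|u\|-CaS^2. \tag{17}$$

*Contradiction.* Squaring (15) and using (17), we find
$$(1-\alpha^2)\|G\|^2-2\bar s\|G\|\|u\|+\|u\|^2\le CaS^2.$$
The matrix of the quadratic form on the left has determinant $s^2-\alpha^2$ and trace at most $2$. By (5), its least eigenvalue is at least $c/\ell$. Thus $\|G\|^2+\|u\|^2\le Ca_0S^2$, and for small $a_0$ this implies

$$\|G\|^2+\|u\|^2\le Ca_0T. \tag{18}$$

Lemma 1(a) now gives $\max_t\|d_t\|\le C\sqrt{T/\tau}\le C/a<a^{-2}$. The loop was therefore not left early, and $T'=T$. By (13), (14) and (18),
$$\frac1T\sum_{t<T}\big(\|y_t\|^2+\|g_t\|^2\big)\le Ca_0.$$
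For small $a_0$, some index $t$ then passes the test in Step 2.1. This contradicts the assumption that Step 3 was reached. □

**Proof of Theorem 3.** We claim that at every visit to Step 1 of Algorithm 1,

$$\|w-x\|\le r,\qquad\|\nabla f(w)\|\le a^{-5}Lr^2. \tag{19}$$

This holds initially by (A3). Suppose that it holds and the algorithm does not stop. Then $r>r_\varepsilon:=(a^5\varepsilon/L)^{1/2}$, and so $\mu\ge2\sqrt{L\varepsilon}$. After Step 2 we have $\|B-\nabla^2f(x)\|\le\kappa\mu$. The rescaled objective has Hessian Lipschitz constant $Lr/\mu=a^5$. Proposition 6 therefore applies, and both of its outcomes preserve (19). In particular, the returned point is $\varepsilon$-approximate critical.

A descent iteration with radius $r$ lowers $f(x)$ by at least $a^2\mu r^2/4=Lr^3/(4a^3)$. By (A2),

$$\sum_{\text{descent iterations}}(r/r_\varepsilon)^3\le4a^{-9/2}K. \tag{20}$$

Every term of the sum exceeds $1$. Descent iterations double $r$, and all other iterations halve it. The total number of iterations is thus at most $8a^{-9/2}K+CK_0$. Since $1/\nu-1/\gamma\le1/(2\ell)$, each iteration uses at most $5T\le Ca^{-4}\kappa^{1/\gamma}$ evaluations. As $a_0$ is now fixed in terms of $\alpha$, this proves (11).

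By (20), the anchor travels a total distance of at most $4a^{-9/2}Kr_\varepsilon$. Between two Hessian computations it travels more than $\kappa r_\varepsilon/(2a^5)$. The number of Hessians is therefore at most $1+8\sqrt a\,K/\kappa\le1+K/\kappa$. □

**Proof of Corollaries 4 and 5.** For Corollary 4, note that $m/\kappa=\kappa^{1/\gamma}=m^{1/(1+\gamma)}$. For Corollary 5, the matrix $B=0$ satisfies (10) at every point. Both statements now follow from Theorem 3 and (2). □

## 4 A matching lower bound

In this section a method may query $f$, $g$ and the exact Hessian at arbitrary, adaptively chosen points. It may also return a point that it has not queried.

**Theorem 7.** *For every $\alpha\in(0,1)$ there are constants $C,c>0$ with the following property. Given $L,\Delta,\varepsilon$ and $\kappa$ with $C\le\kappa\le K$, there is a dimension $n$ such that, for every deterministic method, some pair $(f,g)$ on $\mathbb R^n$ has both properties below.*

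*(a) Assumptions (A1)–(A3) hold with $x_0=0$, and $\|\nabla^2f\|\le\kappa\sqrt{L\varepsilon}$ everywhere.*

*(b) To return an $\varepsilon$-approximate critical point, the method needs at least $cK/\kappa$ Hessians or at least $c\kappa^{1/\gamma}K$ evaluations of $f$ and $g$.*

**Remark 2.** *Take $\kappa=m^{\gamma/(1+\gamma)}$. For large $m$ and $K\ge m$, Theorem 7 bounds the cost from below by $cm^{1/(1+\gamma)}K$, which matches the leading term of Corollary 4 up to its logarithmic factor. The choice $\kappa=L_1/\sqrt{L\varepsilon}$ does the same for Corollary 5 when $\varepsilon$ is small. Here $m$ is the price of a Hessian and is not tied to the dimension.*

### 4.1 Proof of Theorem 7

The construction rests on one observation. A symmetric fractional difference of order $\gamma$ lies within relative distance $\alpha$ of a one-sided difference, and the one-sided operator moves information forward by only one coordinate at a time.

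**Lemma 8.** *Let $N\ge2$ be an integer and put $k:=e^{-1/N}(1-e^{-1/N})^{-\gamma}$, so that $k\ge1$ and $cN^\gamma\le k\le CN^\gamma$. There are a dimension $d$, real matrices $\mathcal R,\mathcal G$ with $0\preceq\mathcal R\preceq CI$, subspaces $\{0\}=V_0\subset\dots\subset V_N$ of $\mathbb R^d$, and vectors $y^\star,v$ with the following properties. Writing $A_\omega:=I+\omega k\mathcal R$ and $\tilde A_\omega:=I+\omega k\mathcal G$,*

*(a) $\|(\tilde A_\omega-A_\omega)y\|\le(\alpha-c_0/k)\|A_\omega y\|$ for all $y$ and $\omega\in[0,1]$, where $c_0>0$ depends only on $\alpha$;*

*(b) $\mathcal GV_j\subset V_{j+1}$ for $j<N$, $\tilde A_1y^\star\in V_1$, and $v\perp V_N$;*

*(c) $\langle v,y^\star\rangle=2$, $\|v\|\le C$ and $\|A_1y^\star\|\le C$.*

*Proof.* Write $(1-z)^\gamma=\sum_{i\ge0}\lambda_iz^i$, a series with absolutely summable coefficients. Let $J\ge2N$ be so large that $k\sum_{i>J}|\lambda_i|\le\alpha/2$. Let $S$ be the forward shift $e_j\mapsto e_{j+1}$ on a cycle of length $d=4NJ$. Define
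$$\mathcal G:=-\sum_{i=0}^J\lambda_iS^{1-i},\qquad\mathcal R:=\frac{(2I-S-S^{-1})^{\gamma/2}}{\cos\theta},$$
and $V_j:=\operatorname{span}\{e_i:-jJ\le i\le j\}$ for $1\le j\le N$. Then $\mathcal GV_j\subset V_{j+1}$.

Both matrices are circulant. At frequency $\xi\in[0,2\pi]$, the untruncated series for $\mathcal G$ has symbol
$$-e^{\mathrm i\xi}(1-e^{-\mathrm i\xi})^\gamma=(2\sin(\xi/2))^\gamma\,e^{\mathrm i\theta(\xi-\pi)/\pi},$$
while $\mathcal R$ has symbol $(2\sin(\xi/2))^\gamma/\cos\theta$. For $|\phi|\le\theta$ we have $|e^{\mathrm i\phi}-1/\cos\theta|\le\alpha/\cos\theta$. So if $A_\omega$ has eigenvalue $\lambda\in[1,Ck]$ at some frequency, the eigenvalue of $\tilde A_\omega-A_\omega$ there has modulus at most $\alpha(\lambda-1)+\alpha/2$. This proves (a). In particular,

$$\|\tilde A_1y\|\ge(1-\alpha)\|A_1y\|\ge(1-\alpha)\|y\|. \tag{21}$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\zeta\in\ell^2(\mathbb Z)$ by
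$$\zeta_j:=N^{-1/2}\Psi(1+j/N)e^{-j/N},$$
and let $\mathcal G_\infty$ be the untruncated operator on $\ell^2(\mathbb Z)$. The sequence $\zeta$ is geometric for $j\ge0$. By the choice of $k$, the sequence $(I+k\mathcal G_\infty)\zeta$ therefore vanishes at every $j\ge1$. Its norm is at most $C$, because
$$\|\zeta\|+N^2\|(I-S)^2\zeta\|\le C\qquad\text{and}\qquad k|1-e^{\mathrm i\xi}|^\gamma\le C\big(1+N^2|1-e^{\mathrm i\xi}|^2\big).$$

Let $\tilde b$ be the restriction of $(I+k\mathcal G_\infty)\zeta$ to $-J\le j\le0$, viewed on the cycle, and put $y^\star:=\tilde A_1^{-1}\tilde b$. Then $\tilde b\in V_1$, and (21) gives $\|A_1y^\star\|\le C$.

Let $\zeta'$ be the restriction of $\zeta$ to $j\le J$. The supports involved do not wrap around the cycle, so $\|\tilde A_1\zeta'-\tilde b\|\to0$ as $J\to\infty$. By (21), also $\|y^\star-\zeta'\|\to0$. For large $J$, the restriction of $y^\star$ to $N<j\le2N$ thus has norm at least $e^{-2}/2$. A suitable multiple of this restriction is the required vector $v$. □

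We now chain copies of this block. They are grouped into windows, and each window is switched on by its own clock variable. The clocks limit what one Hessian can reveal.

Put $b:=A_1y^\star$ and $q:=\lceil k\rceil$, and let $W\ge1$ be an integer. The variable $z$ consists of blocks $y_1,\dots,y_{qW}\in\mathbb R^d$ and clocks $t_2,\dots,t_{W+1}\in\mathbb R$. Window $w$ is the index set $I_w:=\{(w-1)q+1,\dots,wq\}$. We write
$$\rho_i:=\langle v,y_i\rangle,\qquad\sigma_i:=\langle b,y_i\rangle,\qquad\rho_0:=1,\qquad t_1:=2q.$$

Choose a constant $C_1\ge\max\{3,\,2\langle b,y^\star\rangle+1\}$ that depends only on $\alpha$. Besides $\Psi$, fix three smooth functions:

- $\chi\ge0$, with $0\le\chi'\le1$, $\chi'=1$ on $[-C_1,C_1]$, and $\chi'$ compactly supported;
- $\eta$, with $\eta(x)=x$ for $x\le1$, $0\le\eta'\le1$, and $\eta$ constant on $[2,\infty)$;
- $\vartheta\ge0$, with $\vartheta(t)=t^2/2$ for $t\le1/2$, $\vartheta'\le1$, and $\vartheta$ constant on $[1,\infty)$.

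For constants $C_2$ and $C_3$, to be chosen in that order, define
$$E_w:=\tfrac12\sum_{i\in I_w}\langle\mathcal Ry_i,y_i\rangle,\qquad Q_w:=C_3q^2\,\eta\Big(\frac{E_w}{C_3q^2}\Big),$$
$$\Phi_w:=\sum_{i\in I_w}\Big[\Psi(\rho_{i-1})\chi(\sigma_i)+C_2\Psi(\rho_i)\,\chi\big(t_{w+1}-2(i-(w-1)q)\big)\Big],$$
and

$$f_0(z):=\tfrac12\sum_i\|y_i\|^2+\sum_{w=1}^W\Big[\vartheta(t_{w+1})+k\Psi(t_w/q)Q_w-\Psi(t_w/q-1)\Phi_w\Big]. \tag{22}$$

For $i\in I_w$, differentiation gives

$$\nabla_{y_i}f_0=A_{\omega_w}y_i-p_ib-p_i'v, \tag{23}$$

where
$$\omega_w:=\Psi(t_w/q)\,\eta'\Big(\frac{E_w}{C_3q^2}\Big),\qquad p_i:=\Psi(t_w/q-1)\Psi(\rho_{i-1})\chi'(\sigma_i).$$
Both numbers lie in $[0,1]$. The coefficient $p_i'\ge0$ is a multiple of $\Psi'(\rho_i)$, and it is bounded in terms of $C_1$ and $C_2$.

Since $A_\omega\succeq I$, equation (23) bounds the joint norm of the blocks of a window by $\|\nabla f_0\|+C\sqrt q$, with $C$ independent of $C_3$. Once $C_2$ is fixed, we can therefore choose $C_3$ so large that

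$$E_w>C_3q^2\quad\Longrightarrow\quad\|\nabla f_0(z)\|\ge\max\{1,\ 2k\|b\|/c_0\}. \tag{24}$$

**Lemma 9.** *For a suitable $C_2$, the following hold.*

*(a) $f_0(0)-\inf f_0\le CqW$, $\|\nabla^2f_0\|\le Cq$, and $\nabla^2f_0$ is $C$-Lipschitz.*

*(b) There is $\varepsilon_0>0$, depending only on $\alpha$, such that $\|\nabla f_0(z)\|\le\varepsilon_0$ implies $\rho_{qW}\ge1$.*

*Proof.* (a) We have $f_0(0)\le0$ and $0\le\Phi_w\le Cq$, which gives the first bound.

Where $E_w\le2C_3q^2$, we have $\|\nabla E_w\|^2\le CE_w\le Cq^2$, and elsewhere $Q_w$ is constant. Hence $\|\nabla^jQ_w\|\le Cq^{2-j}$ for $0\le j\le3$.

Each block appears in at most two summands of $\Phi_w$. At any point, only a bounded number of summands have a nonzero derivative in $t_{w+1}$. Hence $\|\nabla\Phi_w\|\le C\sqrt q$ and $\|\nabla^2\Phi_w\|+\|\nabla^3\Phi_w\|\le C$.

The $j$-th derivatives of $\Psi(t_w/q)$ and $\Psi(t_w/q-1)$ are at most $Cq^{-j}$ in modulus. By the product rule, each bracket in (22) has second derivative at most $Cq$ and third derivative at most $C$. Every variable appears in at most two brackets, so bounds of the same form hold for $f_0$.

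(b) Choose $\varepsilon_0\le1/2$ with $\varepsilon_0\max\{\|b\|,\|v\|\}\le1$, and suppose that $\|\nabla f_0(z)\|\le\varepsilon_0$. We show by induction that $t_w\ge2q$ for all $w\le W$ and that $\rho_i\ge1$ for all $i$. Both claims hold for $t_1$ and $\rho_0$.

*Blocks.* Let $i\in I_w$, and assume $t_w\ge2q$ and $\rho_{i-1}\ge1$. By (24), $\omega_w=1$. By (23), $y_i$ is within distance $\varepsilon_0$ of $p_iy^\star+p_i'A_1^{-1}v$. With $\delta:=\langle v,A_1^{-1}v\rangle$, this gives
$$\rho_i\ge2p_i+\delta p_i'-1,\qquad|\sigma_i|\le\langle b,y^\star\rangle+2p_i'+1.$$
By Cauchy–Schwarz, $\delta\langle b,y^\star\rangle\ge\langle v,y^\star\rangle^2=4$. Suppose that $\rho_i<1$. Then $\delta p_i'<2$, and so $|\sigma_i|\le C_1$. This forces $p_i=1$ and hence $\rho_i\ge1$, a contradiction.

*Clocks.* Let $w<W$, and assume $t_w\ge2q$ and $\rho_i\ge1$ for all $i\in I_w$. For $t:=t_{w+1}$,
$$\partial_tf_0\le\vartheta'(t)+\Psi'(t/q)Q_{w+1}-C_2\sum_{j=1}^q\chi'(t-2j).$$
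If $t\le-1$, the right-hand side is at most $-1$. If $-1<t<2q$, the sum is at least $1$.

The middle term vanishes unless $0<t<q$. In that range $\Psi(t/q-1)=0$, so all coefficients $p_i,p_i'$ of window $w+1$ vanish, except possibly $p_i'$ for its last block. That coefficient is at most $\sup\Psi'\cdot\sup\chi$. By (23), the middle term is then at most a constant $C'$ that does not depend on $C_2$ or $C_3$.

Take $C_2:=C'+2$. Then $\partial_tf_0\le-1$ whenever $t<2q$, and therefore $t_{w+1}\ge2q$. □

To measure the progress of a method, we use nested subspaces. For $i\in I_w$ and $0\le j<N$, let $X_{(i-1)N+j}$ consist of all $z$ such that $y_i\in V_j$, the blocks after $y_i$ vanish, and the clocks after $t_{w+1}$ vanish. For $l\ge qWN$, let $X_l$ be the whole space.

**Lemma 10.** *There is a map $g_0$ that satisfies (A3) for $f_0$ and has the following properties. If $l<qWN$ and $z\in X_l$, then*
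$$\|\nabla f_0(z)\|>\varepsilon_0,\qquad g_0(z)\in X_{l+1},\qquad\operatorname{range}\big(\nabla^2f_0(z)-I\big)\subset X_{l+2qN}.$$

*Proof.* Outside $X_{qWN-1}$, set $g_0:=\nabla f_0$. Otherwise, it suffices to consider the least index $l=(i-1)N+j$ with $z\in X_l$. Let $i\in I_w$. Since $v\perp V_j$, we have $\rho_i=\dots=\rho_{qW}=0$. The first claim follows from Lemma 9(b).

All derivatives of $\Psi$ vanish at $0$. Hence $p_i'=0$, and $\nabla f_0(z)$ vanishes in the blocks after $y_i$ and in the clocks after $t_{w+1}$. We obtain $g_0(z)$ from $\nabla f_0(z)$ by replacing its $i$-th block $A_{\omega_w}y_i-p_ib$ with
$$\tilde A_1(y_i-p_iy^\star)\ \text{ if }\omega_w=1,\qquad\tilde A_{\omega_w}y_i\ \text{ if }\omega_w<1.$$
By Lemma 8(b), $g_0(z)\in X_{l+1}$.

If $\omega_w=1$ or $p_i=0$, then (A3) follows from Lemma 8(a). In the remaining case $t_w>q$, so $\omega_w<1$ forces $E_w>C_3q^2$. Lemma 8(a) and (24) then give
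$$\|g_0(z)-\nabla f_0(z)\|\le(\alpha-c_0/k)\|\nabla f_0(z)\|+2\|b\|\le\alpha\|\nabla f_0(z)\|.$$

Finally, each bracket in (22) with index $w'\ge w+2$ agrees with $t_{w'+1}^2/2$ to second order at $z$. The other brackets involve only the first $w+1$ windows and the clocks up to $t_{w+2}$. The range of $\nabla^2f_0(z)-I$ thus lies in $X_{(w+1)qN}\subset X_{l+2qN}$. □

**Proof of Theorem 7.** Let $n$ exceed the dimension of $z$ by $qWN+1$. For a linear isometry $U$ into $\mathbb R^n$, define
$$f(x):=\tfrac12\|x\|^2+f_0(U^\top x)-\tfrac12\|U^\top x\|^2,\qquad g(x):=x+U\big(g_0(U^\top x)-U^\top x\big).$$
Since $\nabla f(x)=(I-UU^\top)x+U\nabla f_0(U^\top x)$, we have $\|\nabla f(x)\|\ge\|\nabla f_0(U^\top x)\|$. The pair $(f,g)$ therefore satisfies (A3), and $f$ satisfies the bounds of Lemma 9(a).

We construct $U$ while the method runs. Initially $l=0$, and $U$ is fixed on $X_0$. When the method queries a point $x$, we increase $l$ by $1$ for an evaluation of $f$ or $g$, and by $2qN$ for a Hessian. We then extend $U$ to the new subspace $X_l$, using directions orthogonal to all queries made so far, including $x$.

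Every later extension is chosen in the same way. Hence $U^\top x$ lies in the subspace that was current before the query. By Lemma 10, the answer depends only on the part of $U$ that has now been fixed.

If the method stops while $l<qWN$, we complete $U$ with directions orthogonal to the queries and to the output. By Lemma 10, the gradient at the output then has norm greater than $\varepsilon_0$. Thus, if the method succeeds with $N_1$ evaluations of $f$ and $g$ and with $N_2$ Hessians, then

$$N_1+2qN\,N_2\ge qWN. \tag{25}$$

It remains to rescale. Replace $f$ by $(\varepsilon/\varepsilon_0)\,h\,f(\cdot/h)$ and $g$ by $(\varepsilon/\varepsilon_0)\,g(\cdot/h)$, where $h=C\sqrt{\varepsilon/L}$ is chosen so that (A1) holds. This preserves (A3) and turns the tolerance $\varepsilon_0$ into $\varepsilon$. For some constant $C_4$ depending only on $\alpha$, the initial gap is at most $C_4qW\varepsilon^{3/2}L^{-1/2}$, and the Hessian has norm at most $C_4q\sqrt{L\varepsilon}$.

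Choose the largest $N\ge2$ with $C_4q\le\kappa$, which exists when $\kappa\ge C$, and let $W:=\lfloor K/\kappa\rfloor$. Then (a) holds. Moreover $q\ge c\kappa$, $N\ge c\kappa^{1/\gamma}$ and $W\ge K/(2\kappa)$. By (25), either $N_2\ge W/4$ or $N_1\ge qWN/2$, which proves (b). □

## 5 Conclusion

For unconstrained problems with exact function values and a fixed relative gradient error $\alpha$, we determined how Hessians trade against gradients for deterministic methods in high dimension. For $C\le\kappa\le K$, using about $K/\kappa$ Hessians costs about $\kappa^{1/\gamma}K$ function and gradient evaluations, up to logarithmic factors and a start-up term. The same order $\gamma=2-(2/\pi)\arcsin\alpha$ governs both the momentum of the method and the difference operator of the hard instance.

The results leave a gap of $\log^9(e\kappa)$ between the leading terms of the two bounds. They do not cover the composite term treated in [10], unknown values of $L$ and $\alpha$, or lower bounds for randomized methods. The method is designed for the complexity analysis and has not been tested numerically.
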